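\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Convex Equilibrium Aggregation:\\ Encoding Separated Sets in Half the Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium Aggregation encodes a set as the minimizer of a sum of potentials. On $N$ scalars it is known to be universal with $N$ latent dimensions, the number that sum pooling needs, and its authors asked whether fewer suffice. For convex energies and sets whose elements are separated by a fixed, arbitrarily small gap, we determine the answer up to an additive constant: $\lfloor N/2\rfloor$ dimensions are necessary and $\lfloor N/2\rfloor+4$ are sufficient. For points in $[0,1]^d$ with separated first coordinates, the bounds are $d\lfloor N/2\rfloor$ and $\lfloor Nd/2\rfloor+4$. For arbitrary multisets of scalars, $\lfloor 2N/3\rfloor+4$ dimensions suffice. All results concern uniform approximation of continuous scalar targets, with a potential that may depend on the target and the accuracy.
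\end{abstract}

\section{Introduction}

A neural network for sets must at some point compress its inputs $X=\{x_1,\dots,x_N\}$ into a single vector $y\in\R^M$. The size of this vector limits what the network can express. For Deep Sets \citep{zaheer}, which computes $\rho(\sum_i g(x_i))$, the limit is known quite precisely. Universal approximation requires $M\ge N$ for scalar inputs \citep{wagstaff} and $M\ge d(N-1)$ for inputs in $[0,1]^d$ \citep{syed}. The latent space must therefore be about as large as the whole input, even when the output is one number.

\citet{bartunov} replaced the sum by an optimization problem and called the result Equilibrium Aggregation. Using a convex potential, they proved universality for scalar inputs with $M=N$. They left open whether a smaller latent space can work. Such an encoder cannot be both continuous and injective, so the usual route to universality, recovering the input from its encoding, is closed.

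We show that convex Equilibrium Aggregation needs half as many latent dimensions as Deep Sets, up to an additive constant, on sets of separated scalars. The bounds do not depend on the size of the gap. We also treat vector inputs with separated first coordinates. When scalar inputs may coincide, we save about a third of the dimensions, and there our upper and lower bounds do not match. Table~\ref{tab} lists the results.

The construction first computes a summary of slightly more than half the input dimension. We arrange that, among inputs with the same summary, the target is close to a \emph{sum over the elements}, apart from a few small exceptional regions. Three more latent coordinates then suffice. In the other direction, a latent space below the threshold must map a large product of inputs to a single point, and a random target varies on every such product.

\section{Convex equilibrium aggregation}

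Throughout, $N\ge2$, and inputs are multisets of $N$ points of $[0,1]^d$. Given a potential $F$ and a regularizer $R$, the model outputs $\rho(\phi(X))$, where
\begin{equation}\label{eq:ea}
\phi(X)=\arg\min_{y\in\R^M}E(X,y),\qquad E(X,y)=R(y)+\sum_{x\in X}F(x,y).
\end{equation}
For $\delta>0$, let $\mathcal X_\delta$ be the compact family of inputs in which the first coordinates of any two elements differ by at least $\delta$. For $d=1$, every compact family of sets without repeated elements lies in some $\mathcal X_\delta$.

We call $F$ \emph{regular} if it is smooth and $cI\preceq\nabla_y^2F\preceq CI$ everywhere, for some $0<c\le C$. Our constructions use regular potentials and $R=0$, so gradient descent with a small step converges to $\phi(X)$ from any starting point. As in \citet{bartunov}, we regard $F$ and $\rho$ as arbitrary functions that networks may subsequently approximate.

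\begin{table}[t]
\centering
\begin{tabular}{l|c|cc}
\toprule
 & \bf Deep Sets & \multicolumn{2}{c}{\bf Convex Equilibrium Aggregation}\\
\bf Inputs & necessary & necessary & sufficient\\
\midrule
$\mathcal X_\delta$, $d=1$ & $N-1$ & $\lfloor N/2\rfloor$ & $\lfloor N/2\rfloor+4$\\
$\mathcal X_\delta$, any $d$ & $d(N-1)$ & $d\lfloor N/2\rfloor$ & $\lfloor Nd/2\rfloor+4$\\
All multisets, $d=1$ & $N$ & $\lfloor N/2\rfloor$ & $\lfloor 2N/3\rfloor+4$\\
\bottomrule
\end{tabular}
\caption{Latent dimension for universal approximation of scalar targets, with $0<\delta\le 1/(2N)$. The Deep Sets column is due to \citet{syed} and \citet{wagstaff}. The other two columns are proved here.}
\label{tab}
\end{table}

One convex minimization can imitate several successive rounds of sum pooling. Fix a compact family of inputs, and let $\mathcal E_M$ consist of the uniform limits of encoders $\phi$ with regular potentials, $R=0$ and latent dimension $M$. We allow $M=0$. The class $\mathcal E_M$ is closed under invertible linear changes of $y$.

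\begin{lemma}\label{lem:pool}
If $\phi\in\mathcal E_M$ and $b:[0,1]^d\times\R^M\to\R^r$ is continuous, then $X\mapsto\big(\phi(X),\sum_{x\in X}b(x,\phi(X))\big)$ belongs to $\mathcal E_{M+r}$.
\end{lemma}

\begin{proof}
By induction we may take $r=1$. By approximation, we may assume that $\phi$ comes from a regular $F$ and that $b$ is smooth with compact support. Put $S=N\max|b|$. Choose a smooth bounded $\theta:\R\to\R$ with $\theta(z)=z$ for $|z|\le S+1$, $|\theta'|\le1$ and $|\theta''|\le 1/(2S+1)$. For $\lambda>0$ set
\[
F_\lambda(x,y,z)=F(x,y)+\lambda\Big(\frac{z^2}{2N}-\theta(z)\,b(x,y)\Big).
\]
In its Hessian, the $yy$ block is at least $(c-O(\lambda))I$, the $zz$ entry is at least $\lambda/(2N)$, and the mixed entries are $O(\lambda)$, all uniformly. The Schur complement is at least $\lambda/(2N)-O(\lambda^2)$, so $F_\lambda$ is regular for small $\lambda$.

At the minimizer, $z=\theta'(z)\sum_x b(x,y)$. Hence $|z|\le S$ and $z=\sum_x b(x,y)$. Moreover $\sum_x\nabla_yF(x,y)=O(\lambda)$, so strong convexity gives $y=\phi(X)+O(\lambda)$ uniformly in $X$. Let $\lambda\to0$.
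\end{proof}

\section{Universal Approximation with Fewer Latents}

In Sections~\ref{sec:free} and~\ref{sec:two}, $\Omega$ is a compact family of multisets of $n$ numbers from $[0,1]$. The distance between two multisets is the maximum distance between corresponding entries of their sorted lists. We identify a multiset with its counting measure.

A map on $\Omega$ is \emph{additive} if it has the form $G(X)=\sum_{x\in X}g(x)$ with $g$ continuous. Its level sets are called \emph{fibers}. We use two choices of $\Omega$. The first is the family of all multisets. The second is the \emph{cube} $[0,1]^n$, embedded by $u\mapsto\{(2i-2+u_i)/(2n)\}_{i=1}^n$. On the cube, the additive maps are the sums $\sum_i g_i(u_i)$.

\subsection{Fibers without Short Linear Dependencies}\label{sec:free}

Call an additive map \emph{$L$-free} if any $L$ or fewer distinct multisets in one fiber are linearly independent as measures. Arbitrary values on such a collection can then be interpolated by an additive function.

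\begin{lemma}\label{lem:free}
Let $L$ be a positive integer.
\begin{enumerate}
\item[(a)] If $n/2<m\le n$, there are $L$-free additive maps from the cube to $\R^m$ arbitrarily close, uniformly, to $u\mapsto(u_1,\dots,u_m)$.
\item[(b)] If $2n/3<m\le n$, there is an $L$-free additive map from the family of all multisets to $\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{circuit} is a minimal linearly dependent collection $X_1,\dots,X_s$ of distinct multisets of $n$ reals, with $s\le L$. We have $s\ge3$ and $\sum_a c_aX_a=0$ with all $c_a\ne0$. Let $p\le p'$ be the numbers of coefficients of the two signs, and let $V$ be the number of distinct reals that occur. Each of these reals occurs with both signs, so
\[
V\le pn\le sn/2.
\]
The $X_a$ span a space of dimension $s-1$ and have equal mass. Their differences therefore span a space of dimension $s-2$.

Let $\mathcal P$ be the space of polynomial curves $g:\R\to\R^m$ of degree at most $Ln$. The values of $g$ at $V$ distinct points can be prescribed freely. For a given circuit, lying in one fiber of $\sum_x g(x)$ thus imposes $(s-2)m$ independent linear conditions on $g$. There are finitely many possible $s\times V$ matrices of multiplicities. For each of them, the pairs consisting of a curve and a circuit in one of its fibers form a semialgebraic set of dimension
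\begin{equation}\label{eq:dim}
\dim\mathcal P+V-(s-2)m.
\end{equation}
Recall that semialgebraic maps do not increase dimension, and that a semialgebraic set of less than full dimension is nowhere dense.

(a) Since $m>n/2$, the number \eqref{eq:dim} is less than $\dim\mathcal P+n$. Consider the pairs $(g,t)\in\mathcal P\times\R^n$ for which $\{t_1,\dots,t_n\}$ belongs to a circuit within a fiber. They form a nowhere dense set. Choose $(g,t)$ outside its closure, with distinct $t_i$ and with $g'(t_1),\dots,g'(t_m)$ independent. After a linear change of coordinates, these vectors are the standard basis. Define
\[
G(u)=\frac1r\sum_{i=1}^n\big(g(t_i+r_iu_i)-g(t_i)\big),\qquad
r_i=\begin{cases}r,&i\le m,\\ r^2,&i>m.\end{cases}
\]
For small $r>0$, the intervals $[t_i,t_i+r_i]$ are disjoint, and no multiset with one point in each belongs to a circuit within a fiber. So $G$ is $L$-free. As $r\to0$, it converges uniformly to $(u_1,\dots,u_m)$.

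(b) For $g\in\mathcal P$ close to $(x,x^2,\dots,x^m)$, no nontrivial combination of $g_1',\dots,g_m'$ has $m$ zeros in $[0,1]$. Otherwise, Rolle's theorem and a limit would give a nonzero polynomial of degree less than $m$ whose derivatives of orders $0,\dots,m-1$ each have a zero. By \eqref{eq:dim}, we can choose such a $g$ so that every circuit within a fiber has $V\ge(s-2)m$. Such a circuit satisfies $pn>\frac23(p+p'-2)n$. Hence $2p'-4<p\le p'$, and so $p\le p'\le3$.

We claim that distinct multisets $X,X'$ in $[0,1]$ in the same fiber share fewer than $n/3$ elements, counted with multiplicity. Let $\Delta(t)=(X-X')((-\infty,t])$, so that $\int_0^1\Delta g'=0$. Suppose that $\Delta$ has fewer than $m$ sign changes. Split $[0,1]$ into exactly $m$ intervals $I_j$, on each of which $\Delta$ does not change sign and is not almost everywhere zero. The $m$ vectors $\int_{I_j}|\Delta|g'$ are then dependent. A nonzero vector orthogonal to all of them gives a combination of the $g_q'$ with a zero inside each $I_j$, a contradiction. So the integer-valued function $\Delta$ has at least $m$ sign changes, and its total variation on $\R$ is at least $2(m+1)$. Therefore $X$ and $X'$ share at most $n-m-1<n/3$ elements.

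Now suppose that a fiber contains a circuit of multisets in $[0,1]$. Let $X_1$ have the largest coefficient in absolute value. Then $X_1$ is bounded by the sum of the at most three multisets of the opposite sign. It shares at least $n/3$ elements with one of them, which contradicts the claim.
\end{proof}

\subsection{Two Rounds of Pooling}\label{sec:two}

The next proposition is the core of the paper. We perturb the first round into a staircase, so that each element lies on a sloping part in at most one of the $m$ coordinates. An element that is alone on a slope can read a rounded copy of the whole input from its own position and the pooled value. It can thus vote on the sign of the current error. Further elements on the same slope may spoil this vote. We weight the votes so that each further element costs only one vote. This leaves a margin of about $m-(n-m)$, which is positive when $m>n/2$.

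\begin{proposition}\label{prop}
Let $m>n/2$, let $\psi:\Omega\to\R$ be continuous, and let $\eps>0$. There is an $L$ with the following property. For every $L$-free additive $G_0:\Omega\to\R^m$ and every $\eta>0$, there are an additive $G$ with $\|G-G_0\|_\infty<\eta$ and continuous maps $b:[0,1]\times\R^m\to\R^3$ and $\rho:\R^3\to\R$ such that
\[
\Big|\psi(X)-\rho\Big(\sum_{x\in X}b(x,G(X))\Big)\Big|<\eps\qquad\text{for all }X\in\Omega.
\]
\end{proposition}

\begin{proof}
We may assume $|\psi|<1$ and $\eps<1$. Let $\kappa=1-1/(9n)$, and let $J$ be the least integer with $\kappa^J\le\eps$. Set
\[
K=4m^2J,\qquad K'=(m+1)nK,\qquad L=\max\{32m^2,(K')^n\}.
\]
Fix an $L$-free $G_0$ and $\eta>0$.

\medskip\noindent\emph{Step 1: three scales.}
We choose positive numbers $\zeta_0$, $\zeta$ and $\eta_0$, in this order.
\begin{enumerate}
\item[(i)] For every $y\in\R^m$ and every $P\subset[0,1]$ with $1\le|P|\le K'$, some additive $B$ satisfies $|\psi-B|<\eps$ on
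\[
\{X\in\Omega:\ |G_0(X)-y|\le\zeta_0,\ \ \dist(x,P)\le\zeta_0\text{ for all }x\in X\}.
\]
\item[(ii)] We have $\zeta\le\zeta_0/(4n)$, and $\dist(X,X')<\zeta$ implies $|\psi(X)-\psi(X')|\le\eps/(8m)$.
\item[(iii)] We have $\eta_0\le\min\{\eta,\zeta_0\}$, and the following holds for $2s\le L$. Suppose that $X_1,\dots,X_s,X'_1,\dots,X'_s\in\Omega$ have $G_0$-values within $\eta_0$ of a common point. Suppose also that the elements of $\sum_aX_a$ can be matched with those of $\sum_aX'_a$ at distances at most $\eta_0$. Then, after reordering, $\dist(X_a,X'_a)<\zeta$ for all $a$.
\end{enumerate}
For (i), suppose there are counterexamples with $\zeta_0\to0$. Pass to a subsequence along which $y$ and $P$, written as a $K'$-tuple, converge. The limiting fiber contains at most $(K')^n\le L$ multisets supported on the limiting $P$. Interpolate $\psi$ on them by an additive $B$. By compactness, the open set $\{|\psi-B|<\eps\}$ eventually contains the sets in (i), a contradiction. Item (ii) is uniform continuity. For (iii), a limit of counterexamples gives $\sum_aX_a=\sum_aX'_a$ within one fiber. Since $G_0$ is $L$-free, the two limiting lists agree up to order, again a contradiction.

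Call an additive $G$ \emph{$(a,k)$-good} if each fiber of $G$ is contained in an open set of the form
\begin{equation}\label{eq:U}
\{X:|\psi(X)-A(X)|<a\}\ \cup\ (k\text{ open balls of radius }\zeta),\qquad A\text{ additive}.
\end{equation}
The map $G_0$ is $(1,0)$-good. Steps 2--4 prove the following.

\medskip\noindent\textbf{Claim.} \emph{If $G$ is $(a,k)$-good, $a>\eps$ and $\|G-G_0\|_\infty<\eta_0$, then there is a $(\kappa a,k+4m^2)$-good $\widetilde G$ with $\|\widetilde G-G_0\|_\infty<\eta_0$.}

\medskip\noindent\emph{Step 2: the staircase.}
An open set containing $G^{-1}(y)$ contains the preimage of a ball around $y$. By compactness, there are therefore finitely many sets \eqref{eq:U} such that every fiber of every map sufficiently close to $G$ lies in one of them. Choose a small $\tau\le\eta_0/2$ with $1/\tau$ an integer. We require that each of the finitely many functions $A(X)=\sum_x\alpha(x)$ satisfies $|\alpha(x)-\alpha(x')|\le\eps/(8mn)$ whenever $|x-x'|\le2\tau$.

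Write $G(X)=\sum_xg(x)$. For $q=1,\dots,m$, define a rounding map $r_q$ by $r_q(1)=1$ and, for $x\in[j\tau,(j+1)\tau)$,
\[
r_q(x)=\begin{cases}j\tau,&x<(j+q/m)\tau,\\ (j+1)\tau,&\text{otherwise.}\end{cases}
\]
Choose numbers $c_q(j\tau)$ close to $g_q(j\tau)$ and linearly independent over $\mathbb Q$. Let $\tilde g_q$ equal $c_q\circ r_q$ outside the intervals $\big((j+\frac{q-1}m)\tau,(j+\frac qm)\tau\big)$, and interpolate linearly on these intervals. Then $\tilde g$ is continuous. For small $\tau$ and close enough $c_q$, the map $\widetilde G(X)=\sum_x\tilde g(x)$ is as close to $G$ as required above, and $\|\widetilde G-G_0\|_\infty<\eta_0$. Define the \emph{offsets}
\[
t_q(x)=\tilde g_q(x)-c_q(r_q(x)).
\]
For each $x$, at most one of the $m$ offsets is nonzero.

Fix a fiber $\widetilde G^{-1}(y)$ and one of our finitely many sets \eqref{eq:U} containing it. Let $Z_0$ be the fiber minus the $k$ balls, and put $f=\psi-A$. Thus $|f|<a$ on $Z_0$. For $X\in Z_0$ define
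\[
e_q(X)=y_q-\sum_{x\in X}c_q(r_q(x))=\sum_{x\in X}t_q(x).
\]
The first expression shows that $e_q$ takes finitely many values.

\medskip\noindent\emph{Step 3: short relations.}
A \emph{word} $w$ is a finite list of members of $Z_0$, each with a sign $\pm1$, with repetitions allowed. Its \emph{length} is the number of terms, and its \emph{degree} is the sum of the signs. We write words as sums and extend $e_q$, $\psi$, $A$ and $f$ to them linearly. Call $w$ \emph{$q$-null} if $e_q(w)=0$.

Let $w$ be $q$-null, of degree zero and of length at most $L$. The number $y_q$ cancels in $e_q(w)$. By rational independence, the positive terms together contain the same rounded elements as the negative terms, with multiplicity. The elements can therefore be matched at distances at most $2\tau$. By (iii), the positive and negative terms can be paired at distances less than $\zeta$. If the length is at most $4m$, then (ii) and the choice of $\tau$ give
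\begin{equation}\label{eq:null}
|f(w)|\le 2m\cdot\frac{\eps}{8m}+2mn\cdot\frac{\eps}{8mn}=\frac\eps2<\frac a2.
\end{equation}

For each $q$, if there is a $q$-null word of nonzero degree and length at most $4m$, choose one, call it $w_q$, and delete from $Z_0$ the open $\zeta$-balls around its terms. At most $4m^2$ balls are deleted in total. Let $Z$ be the remaining compact set.

Every $q$-null word $w$ on $Z$ of length at most $4m$ now has degree zero, and so satisfies \eqref{eq:null}. To see this, suppose that its degree is $D\ne0$. Then $w_q$ exists, with some degree $D_q\ne0$. The word $Dw_q-D_qw$ is $q$-null, has degree zero, and has length at most $32m^2$. Its terms of opposite signs can thus be paired at distances less than $\zeta$. No term of $w_q$ is that close to a term of $w$. So the terms of $Dw_q$ are paired among themselves, and $DD_q=0$, a contradiction.

\medskip\noindent\emph{Step 4: the votes.}
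Put $\beta=1/(2m)$. For a real $t\ne0$, let $\ell_q(t)$ be the least length of a word $w$ on $Z$ with $e_q(w)=t$, or $\infty$ if there is none. Set $\lambda_q(t)=\min\{\beta\ell_q(t),1\}$. If $\lambda_q(t)<1$, fix a shortest such word $w_{q,t}$ and define
\[
v_q(t)=(1-\lambda_q(t))\operatorname{sgn}f(w_{q,t}).
\]
Set $v_q(t)=0$ for all other $t$, including $t=0$. Each $v_q$ has finite support. Put
\[
v(X)=\sum_{x\in X}\sum_{q=1}^m v_q(t_q(x)).
\]
Each element has at most one nonzero offset, so $|v|\le n$.

Let $X\in Z$ satisfy $f(X)\ge a/2$, and fix $q$. Let $s_1,\dots,s_j$ be the nonzero offsets $t_q(x)$, $x\in X$, listed with multiplicity. Their sum is $e_q(X)$. This sum is nonzero by Step 3, because $X$ is a word of degree one. Hence $j\ge1$. We show that
\begin{equation}\label{eq:vote}
\sum_{i=1}^jv_q(s_i)\ge 2-j-\beta.
\end{equation}
Write $\lambda_i=\lambda_q(s_i)$. Since $s_i=e_q(X)-\sum_{l\ne i}s_l$, concatenating words gives
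\begin{equation}\label{eq:tri}
\lambda_i\le\beta+\sum_{l\ne i}\lambda_l.
\end{equation}
If $\sum_i\lambda_i\ge2-\beta$, then \eqref{eq:vote} follows from $v_q(s_i)\ge\lambda_i-1$. Otherwise, \eqref{eq:tri} shows that every $\lambda_i<1$. The word $\sum_iw_{q,s_i}-X$ is then $q$-null and has length $2m\sum_i\lambda_i+1<4m$. By \eqref{eq:null}, $\sum_if(w_{q,s_i})>0$. Some term is positive, say the first. Using \eqref{eq:tri} again,
\[
\sum_iv_q(s_i)\ge(1-\lambda_1)-\sum_{l>1}(1-\lambda_l)\ge2-j-\beta.
\]
This proves \eqref{eq:vote}.

As $q$ varies, the numbers $j$ add up to at most $n$. Hence $v(X)\ge2m-n-\frac12\ge\frac12$. In the same way, $f(X)\le-a/2$ implies $v(X)\le-\frac12$. Considering the cases $|f|\ge a/2$ and $|f|<a/2$ separately, we obtain
\begin{equation}\label{eq:contract}
\Big|f-\frac a{4n}v\Big|\le\Big(1-\frac1{8n}\Big)a\qquad\text{on }Z.
\end{equation}

The summand of $v$ is only a bounded Borel function, but duality restores continuity. By the Hahn--Banach and Riesz theorems, the distance in $C(Z)$ from $f$ to the additive functions equals $\int f\,d\mu$ for a signed measure $\mu$ of norm at most one that annihilates them. The sum of the pushforwards of $\mu$ under the $n$ order statistics annihilates $C([0,1])$, so it is zero. Consequently $\int v\,d\mu=0$. By \eqref{eq:contract}, the distance is at most $(1-\frac1{8n})a<\kappa a$. Since $f=\psi-A$, this proves the Claim.

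\medskip\noindent\emph{Step 5: the exceptional balls.}
Applying the Claim $J$ times gives an $(\eps,K)$-good $G$ with $\|G-G_0\|_\infty<\eta_0$. The compact set $Y=G(\Omega)\subset\R^m$ has covering dimension at most $m$. It therefore has a finite open cover $(O_i)$ of multiplicity at most $m+1$ such that each $G^{-1}(O_i)$ lies in a set \eqref{eq:U} with $a=\eps$ and $k=K$. Let $A_i$ be the corresponding additive function. Let $P_i\subset[0,1]$ contain the elements of the $K$ centers of the balls, so that $|P_i|\le nK$.

Take a partition of unity $(\theta_i)$ on $Y$ with $\operatorname{supp}\theta_i\subset O_i$. Take continuous $h_i:Y\to[0,\zeta_0]$ equal to $0$ on $\operatorname{supp}\theta_i$ and to $\zeta_0$ outside $O_i$. With $y=G(X)$, put
\[
z_1=\sum_i\theta_i(y)A_i(X),\qquad z_2=\sum_{x\in X}\min_i\big(\dist(x,P_i)+h_i(y)\big).
\]
If $X$ lies in a ball belonging to an index $i$ with $\theta_i(y)>0$, then $z_2<n\zeta\le\zeta_0/4$. So $z_2\ge\zeta_0/4$ implies $|\psi(X)-z_1|<\eps$.

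Let $W\subset\Omega$ be the compact set where $z_2\le\zeta_0/2$. If $X\in W\cap G^{-1}(y)$, every element of $X$ lies within $\zeta_0$ of $\bigcup_{i:\,y\in O_i}P_i$, a set of at most $K'$ points. By (i), some additive function approximates $\psi$ within $\eps$ on $W\cap G^{-1}(y)$. By compactness, it also does so on $W\cap G^{-1}(y')$ for all $y'$ near $y$. A second partition of unity gives $z_3=\sum_l\theta'_l(y)B_l(X)$, with additive $B_l$, such that $|\psi(X)-z_3|<\eps$ on $W$.

The vector $(z_1,z_2,z_3)$ has the form $\sum_xb(x,G(X))$, and $b$ extends continuously to all $y\in\R^m$. Choose a continuous $\chi:\R\to[0,1]$ equal to $0$ below $\zeta_0/4$ and to $1$ above $\zeta_0/2$. Then $\rho=\chi(z_2)z_1+(1-\chi(z_2))z_3$ has the required property.
\end{proof}

\subsection{Universality of Convex Equilibrium Aggregation}

\begin{theorem}\label{thm:upper}
Consider either of the following settings:
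\begin{enumerate}
\item[(a)] the inputs form $\mathcal X_\delta$, for any $d\ge1$ and $\delta>0$, and $M=\lfloor Nd/2\rfloor+4$;
\item[(b)] the inputs are all multisets of $N$ numbers in $[0,1]$, and $M=\lfloor2N/3\rfloor+4$.
\end{enumerate}
For every continuous real function $\psi$ of the input and every $\eps>0$, there are a regular potential with latent dimension $M$ and a continuous $\rho$ such that $|\psi(X)-\rho(\phi(X))|<\eps$ for all inputs $X$.
\end{theorem}

\begin{proof}
By continuity of $\rho$ and compactness, it suffices to find an encoder in $\mathcal E_M$. For (b), apply Proposition~\ref{prop} with $n=N$, $m=\lfloor2N/3\rfloor+1$ and the map from Lemma~\ref{lem:free}(b). Lemma~\ref{lem:pool} realizes both rounds of pooling in $\mathcal E_{m+3}$.

For (a), we let the latent vector tell each element its rank. Number the elements $x_1,\dots,x_N$ so that their first coordinates satisfy $\xi_1<\dots<\xi_N$. Put $n=Nd$, $m=\lfloor n/2\rfloor+1$ and $k=\lfloor N/2\rfloor$. List the coordinates of the numbered elements as $u\in[0,1]^n$, starting with $u_q=\xi_{2q}$ for $q\le k$. By Tietze's theorem, $\psi$ extends to a continuous function on the cube.

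For $j=1,\dots,N$, define the compact set
\[
C_j=\{(x_j,y):\ X\in\mathcal X_\delta,\ y\in\R^k,\ |y_q-\xi_{2q}|\le\delta/4\text{ for all }q\}.
\]
These sets are disjoint. Indeed, if $\xi_j$ is within $\delta/4$ of some $y_q$, then $j=2q$. Otherwise $j=1+2\,\#\{q:y_q<\xi_j\}$. Choose smooth, compactly supported functions $\omega_j(x,y)$ equal to $1$ on $C_j$ and to $0$ on the other $C_i$. They depend only on $N$, $d$ and $\delta$.

Given $0<\eta<\delta/8$, Lemma~\ref{lem:free}(a) and Proposition~\ref{prop} supply $G$, $b$ and $\rho$ on the cube, with $|G(u)-(u_1,\dots,u_m)|\le\eta$. Let $G^{(1)}$ denote the first $k$ components of $G$. We can write
\[
G^{(1)}(u)=(\xi_2,\xi_4,\dots,\xi_{2k})+\sum_{j=1}^NH_j(x_j),\qquad |H_j|\le2\eta.
\]
The bound holds once we normalize $H_j(0)=0$ for $j>1$. We claim that $G^{(1)}\in\mathcal E_k$ if $\eta$ is small. By uniform approximation, it suffices to prove this for smooth $H_j$.

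Let $\sigma$ be smooth and nondecreasing, with $\sigma(t)=0$ for $t\le-\delta/2$, $\sigma(t)=\frac12+t/\delta$ for $|t|\le\delta/4$, and $\sigma(t)=1$ for $t\ge\delta/2$. Let $S'=\sigma$ and $\gamma=\delta/8$. For a point $x$ with first coordinate $\xi$, set
\[
F(x,y)=\delta\sum_{q=1}^k\Big(S(y_q-\xi)-\frac{2q-\frac12}{N}\,y_q\Big)+\frac{\gamma}{2N}|y|^2-\sum_{j=1}^N\omega_j(x,y)\langle y,H_j(x)\rangle.
\]
The first term is convex with bounded Hessian. The Hessian in $y$ of the last term is $O(\eta)$, with a constant depending only on the $\omega_j$. So $F$ is regular when $\eta$ is small in terms of $N$, $d$ and $\delta$.

On the open box $\max_q|y_q-\xi_{2q}|<\delta/4$, the function $\omega_j(x_i,\cdot)$ is constantly $1$ for $i=j$ and $0$ otherwise. There we also have $\sum_i\sigma(y_q-\xi_i)=2q-\frac12+(y_q-\xi_{2q})/\delta$. Hence, on this box,
\[
\nabla_yE(X,y)=(1+\gamma)y-G^{(1)}(u).
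\]
The point $G^{(1)}(u)/(1+\gamma)$ lies in the box, so it is the global minimizer. Rescaling $y$ proves the claim.

Given $y=G^{(1)}(u)$, any sum $\sum_j b_j(x_j)$ equals $\sum_{x\in X}\sum_j\omega_j(x,y)b_j(x)$. This remains true when the $b_j$ depend on latent coordinates already computed. Lemma~\ref{lem:pool} therefore appends the other $m-k$ components of $G$, and then the three sums of Proposition~\ref{prop}. The resulting encoder belongs to $\mathcal E_{m+3}$.
\end{proof}

\subsection{A Lower Bound}

The lower bound applies to a wider class of energies than the construction uses, and to an arbitrary readout. It also covers encoders defined by a fixed number of gradient steps.

\begin{theorem}\label{thm:lower}
Let $\nu=d\lfloor N/2\rfloor$ and $0<\delta\le1/(2N)$. There is a continuous permutation-invariant $\psi:([0,1]^d)^N\to[-1,1]$ with the following property. Suppose that either
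\begin{enumerate}
\item[(a)] $M<\nu$, the functions $F$ and $R$ are continuous, and for each $X\in\mathcal X_\delta$ the energy $E(X,\cdot)$ is convex with unique minimizer $\phi(X)$; or
\item[(b)] $MT<\nu$, the gradients $\nabla_yF$ and $\nabla R$ are continuous, and $\phi(X)$ results from $T$ steps of gradient descent on $E(X,\cdot)$ with a fixed starting point and fixed step sizes.
\end{enumerate}
Then there are $X^+,X^-\in\mathcal X_\delta$ with $\phi(X^+)=\phi(X^-)$ and $\psi(X^\pm)=\pm1$. In particular, every readout has worst-case error at least $1$, which the constant $0$ already achieves.
\end{theorem}

\begin{proof}
We may assume $\nu\ge2$. Confine $x_i$ to the box $[\frac{2i-2}{2N},\frac{2i-1}{2N}]\times[0,1]^{d-1}$. Parametrize the first $\lfloor N/2\rfloor$ points affinely by $a\in[-1,1]^\nu$ and the next $\lfloor N/2\rfloor$ by $b\in[-1,1]^\nu$. If $N$ is odd, fix the last point. These inputs $X(a,b)$ lie in $\mathcal X_\delta$, and their energies have the form $E_1(a,y)+E_2(b,y)$.

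For an integer $r\ge1$, a \emph{rectangle} is a product of two $2^r$-point subsets of $[-1,1]^\nu$, each with pairwise distances at least $4^{-r}$.

\medskip\noindent\emph{The target.}
Divide $[-1,1]^\nu$ into at most $(C4^r)^\nu$ congruent closed cubes of diameter less than $4^{-r}/2$, where $C$ depends only on $\nu$. Give independent random signs to the vertices of the product grid on $[-1,1]^{2\nu}$, and let $\psi$ be the multilinear interpolant. On a given product cell, $\psi$ is identically $1$ with probability $p=2^{-4^\nu}$, and likewise for $-1$.

Two families of $2^r$ pairwise disjoint cubes determine $4^r$ disjoint product cells, on which these events are independent. The probability that some pair of families lacks a cell with $\psi\equiv1$ or a cell with $\psi\equiv-1$ is at most
\[
2\,(C4^r)^{2\nu2^r}(1-p)^{4^r}.
\]
This is less than one for large $r$. Fix such an $r$ and a successful choice of signs. The points of each side of a rectangle lie in pairwise disjoint cubes, so $\psi$ takes both values $\pm1$ on every rectangle. Extend $\psi$ to the space of all multisets by Tietze's theorem. It remains to find a rectangle on which $\phi$ is constant.

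\medskip\noindent\emph{A family of rectangles.}
Take the complete binary tree of depth $r$. Assign to each non-root node $e$ a unit vector $v_e\in\R^\nu$, with opposite vectors at siblings. These assignments form a product of $2^r-1$ spheres $S^{\nu-1}$. To a leaf $\ell$ associate the point
\[
a_\ell=\sum_{e\text{ on the path to }\ell}4^{-\operatorname{depth}(e)}v_e.
\]
If two paths first differ at depth $j$, their points are at distance at least $2\cdot4^{-j}-\frac23\cdot4^{-j}\ge4^{-r}$. A second tree gives points $b_{\ell'}$. We obtain a closed manifold $\mathcal M$ of dimension $2(2^r-1)(\nu-1)$ that parametrizes rectangles.

The product $\Gamma$ of the automorphism groups of the two trees has order $2^{2(2^r-1)}$. It acts on $\mathcal M$ by permuting nodes. The action preserves each rectangle as a set, and it is free because distinct leaves of a tree give distinct points.

Let $\mathcal V$ be the space of assignments of vectors in $\R^{\nu-1}$ to the non-root nodes of both trees, with opposite vectors at siblings. Then $\dim\mathcal V=\dim\mathcal M$. Every continuous $\Gamma$-equivariant map $\mathcal M\to\mathcal V$ has a zero, for the following reason. Such maps are the sections of a vector bundle over $\mathcal M/\Gamma$. The map that deletes the last coordinate of each $v_e$ is transverse to zero and has exactly $|\Gamma|$ zeros, which form one orbit. The top Stiefel--Whitney class of the bundle is therefore nonzero, and every section vanishes somewhere.

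\medskip\noindent\emph{The collision.}
In case (a), assume first that the energies are strongly convex in $y$ and that $\nabla_yE_1$ and $\nabla_yE_2$ are continuous. For a point of $\mathcal M$, let $\bar E$ be the average energy over its rectangle, and let $\bar y$ be the minimizer of $\bar E$. The map $\bar y$ is continuous and $\Gamma$-invariant.

To a node of the first tree, assign the average of $\nabla_yE_1(a_\ell,\bar y)$ over the leaves below it, minus the corresponding average for its sibling. Do the same in the second tree with $E_2$. Since $M\le\nu-1$, this defines an equivariant map to $\mathcal V$. At a zero, induction from the leaves shows that $\nabla_yE_1(a_\ell,\bar y)$ does not depend on $\ell$, and that $\nabla_yE_2(b_{\ell'},\bar y)$ does not depend on $\ell'$. Every input in the rectangle then has gradient $\nabla\bar E(\bar y)=0$ at $\bar y$. So $\phi$ equals $\bar y$ on the whole rectangle.

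For general energies as in (a), mollify in $y$ at scale $t$ and add $t|y|^2$. The previous argument gives a rectangle for each $t>0$. By compactness of $\mathcal M$, these rectangles converge along a sequence $t\to0$. The associated energies converge locally uniformly in $y$. Minimizers of convex functions converge under such a limit when the limiting minimizer is unique. Hence $\phi$ is constant on the limiting rectangle.

In case (b), let $\bar y^{(0)},\dots,\bar y^{(T)}$ be the gradient descent iterates for $\bar E$. Repeat the argument with the vectors $(\nabla_yE_1(a_\ell,\bar y^{(t)}))_{t<T}\in\R^{MT}$, and likewise for $E_2$. At a zero, every input in the rectangle has the same gradient as $\bar E$ at each $\bar y^{(t)}$, $t<T$. By induction, all these inputs follow the same trajectory.
\end{proof}

\subsection{Comparison to Deep Sets}

\citet[Theorem~1 with $k=1$]{syed} prove that the functions $\rho(\sum_ig_i(x_i))$, with continuous $\rho$ and $g_i:[0,1]^d\to\R^M$, are dense in $C(([0,1]^d)^N)$ only if $M\ge d(N-1)$. Restricting each element to its own box, as above, shows that this bound applies to Deep Sets on $\mathcal X_\delta$. For fixed $d$ and large $N$, convex Equilibrium Aggregation thus needs at most a fraction $\frac12+o(1)$ of the latent dimension of Deep Sets on the same domain.

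On all multisets of scalars, Deep Sets needs exactly $N$ dimensions \citep{wagstaff}. Theorem~\ref{thm:upper}(b) uses fewer for every $N\ge13$. This answers the question of \citet{bartunov} in its original setting. The proof also shows that two rounds of ordinary sum pooling, of widths $\lfloor2N/3\rfloor+1$ and $3$, are already universal there.

\section{Related Work}

The results draw on work about set encoders, superpositions and equivariant topology.

\subsection{Aggregation Functions}

The closest works are the upper bound $M=N$ of \citet{bartunov} and the lower bounds for sum pooling of \citet{wagstaff} and \citet{syed}. Both lower bounds use the Borsuk--Ulam theorem, and we borrow the restriction to disjoint boxes from \citet{syed}. Their arguments exploit the fact that a collision of sums survives when elements common to both inputs are moved. That fails for \eqref{eq:ea}, because the common elements influence where the gradients are evaluated. \citet{dym} use semialgebraic dimension counts to construct injective encoders. Lemma~\ref{lem:free} applies a count of this kind to linear dependencies within fibers.

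\citet{krieg} show that logarithmically many adaptive continuous measurements recover a vector to any precision. Their measurements are not restricted to sums over elements, and the choice of the next measurement may be discontinuous.

\subsection{Superpositions}

Staircases with disjoint sloping parts, rationally independent values and geometric error reduction come from proofs of Kolmogorov's superposition theorem \citep{kolmogorov,kahane}. The dual description of additive approximation by measures is classical; see \citet{sternfeld}. \citet{klopotowski} study sets on which every function is a sum of univariate functions. In Kolmogorov's majority argument, a spoiled term can turn a correct vote into a wrong one, at a cost of two. Our additions are the use of fibers without short dependencies and the word-length weights that bring this cost down to one in \eqref{eq:vote}.

\subsection{Topological and Counting Arguments}

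The tree of spheres and its Borsuk--Ulam property are known tools, used in the waist theorem of \citet{gromov}; see \citet{karasev} for an account and further references. The random target follows the familiar counting argument against monochromatic rectangles in Ramsey theory and communication complexity. Minimizing the averaged energy is what allows these tools to handle an implicit encoder.

\section{Discussion and Conclusion}

For convex energies on separated sets, the latent dimension needed for universality is now known within four when $d=1$ or $N$ is even. It is half the number of input coordinates, up to that constant. For odd $N$, the bounds differ by $\lfloor d/2\rfloor+4$.

With repeated scalar elements, we have only placed the leading constant between $1/2$ and $2/3$. A version of Lemma~\ref{lem:free}(b) for all $m>n/2$ would close this gap, but we do not know whether it holds. For $d>1$, our construction does not cover inputs whose first coordinates coincide. Finally, the results concern expressivity. The potentials use many widely separated scales, and we give no bound on the network size or numerical precision needed to realize them.

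\end{document}
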